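# Transitive pseudo-tests must follow the likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saumard and Navarro describe model selection through pseudo-tests that satisfy a transitivity property, and they measure performance by the Kullback-Leibler divergence. We show that the first choice forces the second. Consider pairwise tests between histograms with $N$ bins, based on $n$ observations, where $N/(n\ln n)\to\infty$. If the tests are transitive and recognize a nearly correct candidate, then on a suitably randomized version of any finite misspecified problem they prefer the candidate with the smaller Kullback-Leibler divergence. No locality, additivity, continuity or invariance is assumed. As a consequence, maximum likelihood has exactly the best oracle constant among transitive tests, simultaneously for all bounded $f$-divergences. It also has the best error exponents. The condition on $N$ is sharp: when $N=o(n\ln n)$, transitive tests attain the constant one for each of these losses.

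**MSC subject classifications:** 62G07, 62G10, 62G35.

**Key words and phrases:** model selection, transitivity, maximum likelihood, misspecification, oracle inequality, histogram.

## 1 Introduction

Akaike [2] proposed to judge a fitted model by its Kullback-Leibler (KL) divergence from the law of the data, and model selection has largely followed him. The choice is convenient, since differences of log-likelihoods estimate differences of KL divergences. Its drawback is equally familiar: a small region where a candidate is too low can outweigh a good fit everywhere else.

Estimation by tests removes this drawback. The Scheffé test compares two candidates in total variation with approximation factor 3 [7, Chapter 6]. The tests behind T-estimators [5] and $\rho$-estimators [3] do the same in Hellinger distance, with another absolute factor. Such tests can produce cycles, so a winner is usually extracted from the whole tournament.

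Saumard and Navarro [12] organize selection differently. They pass once through $M$ candidates, using $M-1$ pseudo-tests, and isolate a *transitivity property* (TP) under which one pass suffices for an oracle inequality. Their own procedure is a penalized likelihood, analysed in KL divergence. They note that T-estimators and $\rho$-estimators also satisfy (TP), because these minimize a criterion. That criterion, however, depends on the whole collection. This suggests a question.

> *Suppose that each pseudo-test sees only the data and the two candidates it compares. Is there any loss for which tests with (TP) do better than the likelihood?*

Earlier characterizations of the likelihood restrict the form of the procedure. Bernardo [4] singles out the logarithmic score among smooth proper scores that depend only on the density at the observation. Closest to our work is the axiomatic treatment of Whitmeyer [14], where the true law is given to the selection rule. Besides consistency under removal of models and selection of a correct model, he assumes a closed graph and invariance to additional feedback that all models predict alike. Our tests are arbitrary functions of a finite sample. Neither of the last two assumptions is made, and we determine how many bins are needed for the conclusion to hold.

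On the statistical side, Aiyer, Mansour, Moran and Shao [1] show that perplexity cannot rank candidates in total variation up to any factor. Their result concerns that particular score. Bousquet, Kane and Moran [6] show that the factor 3 is optimal for unrestricted tests. Valiant and Valiant [13] and Jiao, Han and Weissman [9] identify $N\asymp n\ln n$ as the limit for estimating $L^1$ distances. Rigidity caused by transitivity is the theme of Arrow's theorem; see [8] for a version about dice.

Our contributions are the following.

- We prove a nonasymptotic inequality showing that transitive tests which are reliable near correct specification follow the KL order under misspecification.
- We find the optimal oracle constant of transitive tests for every bounded $f$-divergence. It equals one when $N=o(n\ln n)$, and equals the constant of maximum likelihood when $N/(n\ln n)\to\infty$.
- In the second regime, we show that the likelihood has the best error exponent among consistent transitive tests, on every problem.
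- Our main tool is a factorization of likelihood ratios into small fair bets, which is possible precisely in the direction of increasing KL divergence.

Section 2 sets the framework and Section 3 states the main results. Section 4 presents the tools, and Section 5 treats the Hellinger and total variation losses. All proofs are in Section 6.

## 2 Statistical Framework and Notations

### 2.1 Histograms and Losses

Let $\mathcal H_N$ be the set of densities on $[0,1]$ that are constant on each of $N$ equal bins. We observe $\xi_1,\dots,\xi_n$, independent with density $f_*\in\mathcal H_N$. A *candidate* is a positive element of $\mathcal H_N$. Candidates are fixed, as they are when fitted on a separate sample. We write $\mathcal K(f,f')=\int f\ln(f/f')$.

A *bounded divergence* is a loss $d(f,f')=\int\psi(f,f')$, where $\psi:[0,\infty)^2\to[0,\infty)$ is continuous, homogeneous of degree one, and zero exactly on the diagonal. Examples are total variation, the Jensen-Shannon divergence, and the squared Hellinger distance $h^2(f,f')=\frac12\int(\sqrt f-\sqrt{f'})^2$. We use the same notation for probability vectors.

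### 2.2 Pseudo-Tests and the Transitivity Property

A *pairwise family of tests* declares, for any two candidates, that $f\succ f'$ ($f$ beats $f'$), that $f'\succ f$, or neither. No candidate beats itself. The decision is an arbitrary measurable function of $f$, $f'$, the sample, and an independent random variable shared by all the tests.

The procedure of [12, Section 2.3.2] starts from the first element of an enumerated collection. It passes through the others, and replaces the current choice whenever the next candidate beats it. In the notation of that paper, $f\succ f'$ means $T(f',f)=0$, and (TP) says that no member of the collection beats the final choice.

**Proposition 2.1.** *A pairwise family satisfies (TP) on every enumerated finite collection if and only if $\succ$ is transitive.*

We call such a family *transitive*. Every criterion computed from one candidate and the sample gives an example. This includes penalized likelihoods, proper scores and kernel discrepancies. The *likelihood family* declares $f\succ f'$ when $\prod_if(\xi_i)>\prod_if'(\xi_i)$.

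We measure reliability only on easy comparisons. For $0<s<1/4$ and $\eta\ge0$, put
$$
\beta_{n,N}(s,\eta)=\sup\Big\{\mathbb P_{f_*}(f\not\succ f')\ :\ \|f_*-f\|_1\le\eta,\quad \frac s2\le\Big|\frac{f'}f-1\Big|\le2s\ \text{ everywhere}\Big\}.
$$
Given a sequence $N_n$, a sequence of families is *consistent* if
$$
\lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\ \beta_{n,N_n}(s,\eta)=0
$$
for all small $s$. The likelihood family is consistent for every sequence $N_n$, by the inequalities of Pinsker and Hoeffding.

### 2.3 Selection Problems and Their Copies

A *problem* is a triple $\mathsf T=(g,g_0,g_1)$ of positive probability vectors on a finite set $Y$. It represents a truth and two candidates. Set
$$
\ell=\ln\frac{g_1}{g_0},\qquad \Delta(\mathsf T)=\mathcal K(g,g_1)-\mathcal K(g,g_0)=-\sum_yg(y)\ell(y).
$$
Splitting each point of $Y$ into bins, in the same proportions for the three laws, changes no divergence and no likelihood ratio. We allow a small error in this operation.

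**Definition 2.2.** A truth $f_*$ and candidates $f_0,f_1$ in $\mathcal H_N$ form a *$\delta$-copy* of $\mathsf T$ if some map $\mathsf y:[0,1]\to Y$, constant on bins, satisfies
$$
\Big\|\ln\frac{f_1}{f_0}-\ell\circ\mathsf y\Big\|_\infty\le\delta,\qquad
\sum_y\Big|\int_{\{\mathsf y=y\}}f_0-g_0(y)\Big|\le\delta,\qquad
\Big\|f_*-f_0\cdot\frac g{g_0}\circ\mathsf y\Big\|_1\le\delta .
$$
The set of these copies is denoted by $\mathcal C_N(\mathsf T,\delta)$.

## 3 Theoretical Guarantees

### 3.1 Transitivity Forces the KL Order

**Theorem 3.1.** *Let $\mathsf T$ be a problem with $\Delta=\Delta(\mathsf T)>0$, and let $\delta>0$. For every sufficiently small $s>0$ and every $\eta>0$, there is a constant $A$ with the following property. Whenever $n\ge1$ and $N\ge An\ln(n+1)$, there is a probability measure $\pi$ on $\mathcal C_N(\mathsf T,\delta)$ such that every transitive family satisfies*
$$
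\int\mathbb P_{f_*}(f_0\succ f_1)\,d\pi\ \ge\ 1-\Big\lceil\frac{2\Delta}{s^2}\Big\rceil\beta_{n,N}(s,\eta)-\eta. \tag{1}
$$

The measure $\pi$ does not depend on the tests. Moreover, $g$ may be far from both candidates, and $g_1$ may be much the better one in total variation. Only the sign of $\Delta$ determines the winner.

**Corollary 3.2.** *Let $\Delta(\mathsf T)>0$ and $\delta>0$.*

*(a) If $N_n/(n\ln n)\to\infty$, every consistent sequence of transitive families satisfies*
$$
\sup_{\mathcal C_{N_n}(\mathsf T,\delta)}\mathbb P_{f_*}(f_0\succ f_1)\longrightarrow1 .
$$

*(b) Fix $n$, a small $s$ and $\gamma>0$. For all large $N$, the right side of (1) can be replaced by $1-\lceil2\Delta/s^2\rceil\,\beta_{n,N}(s,0)-\gamma$.*

Part (b) uses only the behavior of the tests when one candidate is exactly the true density.

**Remark.** The conclusion cannot hold on every copy. Fix an exact copy of a problem with $g\ne g_0$. Rank by likelihood, but put this particular $f_0$ last whenever the empirical law of $\mathsf y(\xi_i)$ is at distance more than $\|g-g_0\|_1/2$ from $g_0$. These tests are transitive and consistent, and they eventually prefer $f_1$ on that copy.

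### 3.2 The Optimal Oracle Constant

Fix a bounded divergence $d$, a number $R>1$ and a sequence $N_n$. Call $C\in[1,\infty)$ *attainable* if there are transitive families and numbers $\varepsilon_n\to0$ such that, in $\mathcal H_{N_n}$,
$$
R^{-1}\le f'/f\le R\quad\text{and}\quad d(f_*,f')>C\,d(f_*,f)+\varepsilon_n
\quad\Longrightarrow\quad\mathbb P_{f_*}(f\succ f')\ge1-\varepsilon_n. \tag{2}
$$
Consider a collection $\mathcal M$ of $M$ candidates whose ratios are at most $R$. By Proposition 2.1, property (2) implies that the selected candidate satisfies
$$
d(f_*,\hat f)\le C\min_{f\in\mathcal M}d(f_*,f)+\varepsilon_n
$$
with probability at least $1-M\varepsilon_n$. Conversely, this oracle inequality for collections of size two gives back (2), with $2\varepsilon_n$ in place of $\varepsilon_n$.

Let $C^*_d(R)$ be the infimum of the attainable constants, with $\inf\emptyset=\infty$. Define also
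$$
\kappa_d(R)=1\vee\sup\Big\{\frac{d(g,g_0)}{d(g,g_1)}\ :\ \Delta(g,g_0,g_1)>0,\quad R^{-1}\le g_1/g_0\le R\Big\}.
$$
This is the largest factor that one can lose by following the KL order.

**Theorem 3.3.** *For every bounded divergence $d$ and every $R>1$,*
$$
C_d^*(R)=\begin{cases}1&\text{if }N_n/(n\ln n)\to0,\\[2pt] \kappa_d(R)&\text{if }N_n/(n\ln n)\to\infty.\end{cases}
$$
*If $\kappa_d(R)$ is finite, the likelihood family attains it for every sequence $N_n$.*

Above the threshold, one procedure is therefore optimal for all these losses at once. A transitive family designed with knowledge of $d$ and $R$ cannot improve its constant at all. The theorem makes no claim in the window $N_n\asymp n\ln n$.

### 3.3 Error Exponents

For a problem with $\Delta(\mathsf T)>0$, put
$$
I(\mathsf T)=-\min_{t\ge0}\ \ln\sum_yg(y)e^{t\ell(y)}.
$$

**Theorem 3.4.** *Suppose $N_n/(n\ln n)\to\infty$. For every consistent sequence of transitive families and every problem with $\Delta(\mathsf T)>0$,*
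$$
\lim_{\delta\downarrow0}\ \liminf_{n\to\infty}\ \frac1n\ln\sup_{\mathcal C_{N_n}(\mathsf T,\delta)}\mathbb P_{f_*}(f_0\not\succ f_1)\ \ge\ -I(\mathsf T).
$$
*The likelihood family achieves equality for every such problem.*

## 4 Probabilistic and Analytical Tools

To prove Theorem 3.1, we join $f_0$ to $f_1$ by a chain of candidates. For each link, the pair and the sample look as though the first member of the pair were nearly true. Every link is then decided in the same direction, and transitivity decides between the endpoints.

### 4.1 Factorization of a Likelihood Ratio into Fair Bets

For signs $e_1,e_2,\ldots\in\{-1,1\}$, write $B_0=1$ and $B_j(e)=\prod_{i\le j}(1+se_i)$.

**Proposition 4.1.** *Let $\Delta=\Delta(\mathsf T)>0$ and $k=\lceil2\Delta/s^2\rceil$. For all small $s$, there are a problem $\mathsf T^s=(g^s,g_0^s,g_1^s)$ on $Y$, tending to $\mathsf T$ as $s\to0$, and two laws $p,q$ for $(y,e)\in Y\times\{-1,1\}^k$, such that:*

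1. *$y$ has law $g^s$ under $p$, and law $g_0^s$ under $q$;*
2. *$B_k(e)=g_1^s(y)/g_0^s(y)$ almost surely under both laws;*
3. *each $q_j=B_jq$ is a probability law, and for $1\le j\le k$ the sign $e_j$ is fair both under $p$ and under $q_{j-1}$.*

Conversely, these properties give $\Delta(\mathsf T^s)=-\frac k2\ln(1-s^2)>0$. This is why the KL order appears.

### 4.2 Perturbations with Affine Moments

The next result uses the duality between moment matching and polynomial approximation, as in [10, 15]. We need a form that treats all links of the chain together.

**Proposition 4.2.** *Let $\mathcal W\subset[0,\infty)$ be finite and let $\gamma>0$. There is a constant $V$ such that, for every integer $L\ge1$, there are probability laws $(\nu_w)_{w\in\mathcal W}$ on $[0,VL^2]$ with the following properties:*

1. *$\int|v-w|\,d\nu_w(v)\le\gamma$ for every $w$;*
2. *for every polynomial $\Phi$ of degree at most $L$, the map $w\mapsto\int\Phi\,d\nu_w$ is affine.*

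### 4.3 One Sample for Several Truths

**Proposition 4.3.** *Let $\mu$ be a positive probability vector on a finite set $Z$. Let $G,G_0,\dots,G_k$ be laws on $Z$, and let $\varphi_0,\dots,\varphi_k$ be maps on $Z$ such that $\varphi_j$ has the same law under $G_j$ as under $G$.*

*For each $\gamma>0$ there is a constant $A$ such that the following holds whenever $N\ge An\ln(n+1)$. Give the $N$ bins independent labels of law $\mu$, and let $\zeta:[0,1]\to Z$ be the resulting step function. One can define random histograms $f^G,f^{G_0},\dots,f^{G_k}$, jointly with $\zeta$, such that:*

*(a) with probability at least $1-\gamma$, we have $\|f^{G_j}-(G_j/\mu)\circ\zeta\|_1\le\gamma$ for all $j$, and each label $z$ occupies a fraction of the bins between $(1-\gamma)\mu(z)$ and $(1+\gamma)\mu(z)$;*

*(b) for each $j$, the law of $(\varphi_j\circ\zeta,\xi_1,\dots,\xi_n)$ changes by at most $\gamma$ in total variation when the sample is drawn from $f^{G_j}$ instead of $f^G$.*

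## 5 Examples

**Proposition 5.1.** *For every $R>1$,*
$$
\kappa_{\mathrm{TV}}(R)=\infty\qquad\text{and}\qquad \ln R-1\le\kappa_{h^2}(R)\le\big(1+\sqrt{3+\ln R}\,\big)^2 .
$$

In total variation, the optimal constant of transitive tests thus passes from $1$ to $\infty$ at the scale $N\asymp n\ln n$. This holds even for candidates within one percent of each other. The Scheffé test, which is not transitive, keeps the constant 3 for every $N$.

In squared Hellinger distance, the optimal constant above the threshold is equivalent to $\ln R$ as $R\to\infty$. Such a factor is familiar from comparisons of $\mathcal K$ with $h^2$ [11, Chapter 7]. Theorem 3.3 shows that every transitive pairwise family must pay it. In particular, the criteria of T-estimators and $\rho$-estimators could not keep their guarantees without depending on the collection.

## 6 Proofs

### 6.1 Proofs Related to Section 2

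**Proof of Proposition 2.1.** Suppose that $\succ$ is transitive. Each successive choice beats all earlier choices. A candidate that beats the final choice therefore beats every choice. It would have been chosen when its turn came, and would then beat itself, which is impossible.

Conversely, suppose that $f\succ f'\succ f''$ and $f\not\succ f''$. On the list $(f'',f,f')$ the procedure returns $f'$, which is beaten by $f$. ∎

We also record three facts about a bounded divergence.

**Lemma 6.1.**

*(a) For every $\gamma>0$, there is a finite linear combination $\psi_\gamma$ of the functions $|(1-t)a-tb|$, $t\in[0,1]$, with $|\psi-\psi_\gamma|(a,b)\le\gamma(a+b)$.*

*(b) The loss $d$ is uniformly continuous in $L^1\times L^1$ on bounded sets of nonnegative functions. For densities, $d(f,f')\to0$ if and only if $\|f-f'\|_1\to0$.*

*(c) As $\delta\to0$, we have $d(f_*,f_i)\to d(g,g_i)$ for $i=0,1$, uniformly over $N$ and $\mathcal C_N(\mathsf T,\delta)$.*

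**Proof.** On the segment $a+b=1$, the functions in (a) equal $|a-t|$. They span the continuous piecewise affine functions, so (a) follows by interpolation and homogeneity.

Each $\psi_\gamma$ is Lipschitz, which gives the uniform continuity in (b). By compactness of the segment, we also have $|a-b|\le\gamma(a+b)+K_\gamma\psi(a,b)$ for some constant $K_\gamma$. This completes (b).

For (c), use (b) to replace $f_*$ by $f_0\cdot(g/g_0)\circ\mathsf y$ and $f_i$ by $f_0\cdot(g_i/g_0)\circ\mathsf y$. By homogeneity the loss becomes
$$
\sum_y\frac{\psi(g(y),g_i(y))}{g_0(y)}\int_{\{\mathsf y=y\}}f_0,
$$
which tends to $d(g,g_i)$. ∎

### 6.2 Proofs Related to Section 4

**Proof of Proposition 4.1.**

*Step 1: rounding.* Put $\theta=(1+s)/(1-s)$ and $\rho(u)=(1+s)^u(1-s)^{k-u}$, so that
$$
\ln\rho(u)=\frac k2\ln(1-s^2)+\Big(u-\frac k2\Big)\ln\theta.
$$
Choose integers $u(y)$ with $|\ln\rho(u(y))-\ell(y)|\le\ln\theta$. As $s\to0$,
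$$
\rho(u(y))\to e^{\ell(y)},\qquad \Big(u(y)-\frac k2\Big)\ln\theta\to\ell(y)+\Delta. \tag{3}
$$
Hence $u(y)=k/2+O(1/s)$. Since $k$ has order $s^{-2}$, for small $s$ we have
$$
0\le u\le k,\qquad 3(\max u-\min u)\le k. \tag{4}
$$

The function $\ell$ is not constant, because $\Delta>0$. The functions $\ell+\Delta$ and $e^\ell-1$ have mean zero under $g$ and $g_0$ respectively, so each takes both signs. By (3), we can mix $g$ and $g_0$ with point masses of vanishing weight to obtain laws $g^s$ and $g^s_0$ with
$$
\sum_yg^s(y)u(y)=\frac k2,\qquad \sum_yg_0^s(y)\rho(u(y))=1. \tag{5}
$$
Set $g_1^s=g_0^s\,\rho(u)$. Then $\mathsf T^s\to\mathsf T$, and property 2 says that $e$ has exactly $u(y)$ plus signs.

*Step 2: the law $p$.* Draw $y$ from $g^s$, and place $u(y)$ plus signs uniformly at random. Each sign is fair by (5).

*Step 3: the law $q$.* Draw $y$ from $g_0^s$, and construct the signs one at a time. Suppose that $e_1,\dots,e_j$ have been constructed and that $q_j$ is a probability law. Let
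$$
r_j=u(y)-\#\{i\le j:e_i=1\}.
$$
Give $e_{j+1}$ the value $1$ on the upper half of the distribution of $r_j$ under $q_j$, and the value $-1$ on the lower half, randomizing at the median. Then $e_{j+1}$ is fair under $q_j$, so $q_{j+1}$ is a probability law. This proves properties 1 and 3. It remains to show that $r_k=0$ almost surely.

*Step 4: the range of $r_j$ contracts.* Let $a\le b$ be the extreme values of $r_j$. Call an extreme value *heavy* if its $q_j$-mass exceeds $1/2$. If $a=b$, the next range has length one. If $a<b$, there are three cases.

- If neither extreme is heavy, then $r_{j+1}\in[a,b-1]$.
- If $b$ is heavy, then mass $1/2$ moves from $b$ to $b-1$ and nothing else moves. So $r_{j+1}\in[a,b]$.
- If $a$ is heavy, then mass $1/2$ stays at $a$ and everything else moves down by one. So $r_{j+1}\in[a-1,b-1]$.

In particular, once the length is at most one, it remains so.

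Suppose $b-a\ge2$, and let $m_j$ be the total $q_j$-mass of the two extremes. In either heavy case, mass $1/2$ leaves the extremes for an interior value. The mass that remains extreme is multiplied by at most $1+s$. Thus
$$
m_{j+1}\le(1+s)\big(m_j-\tfrac12\big).
$$
After two consecutive heavy steps, the extremes have mass at most $s(1+s)/2<1/2$, so the next step is not heavy. The length therefore drops at least once in every three steps, until it is at most one.

By (4), $r_k$ takes values in two consecutive integers. It is therefore almost surely nonnegative or almost surely nonpositive. On the other hand, $B_k\theta^{r_k}=\rho(u(y))$, so (5) gives $\mathbb E_{q_k}\theta^{r_k}=1$. Hence $r_k=0$ almost surely under $q_k$, and also under the equivalent law $q$. ∎

**Proof of Proposition 4.2.** Take $a\ge1\vee\max\mathcal W$. Put $I=[0,4aL^2]$ and $J=[a,4aL^2]$, and write $\|\cdot\|_I$ and $\|\cdot\|_J$ for the supremum norms.

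For a polynomial $S$ of degree at most $L$, Markov's polynomial inequality reads
$$
\|S'\|_I\le\frac{2L^2}{|I|}\|S\|_I=\frac{\|S\|_I}{2a}.
$$
It follows that $\|S\|_I\le\|S\|_J+\|S\|_I/2$, so $\|S\|_I\le2\|S\|_J$. Therefore
$$
|S(w)-S(0)|\le\frac wa\|S\|_J\qquad(w\in\mathcal W).
$$
By the Hahn-Banach and Riesz theorems, there is a signed measure $\sigma_w$ on $J$ with $|\sigma_w|(J)\le w/a$ and $\int S\,d\sigma_w=S(w)-S(0)$ for all such $S$.

Define $\tau_w(dv)=(w/v)\,\sigma_w(dv)$, $\tau=\sum_w|\tau_w|$ and $m=2\tau(J)$. The measure $\tau-\tau_w$ is nonnegative and has mass at most $m$. Hence
$$
\nu_w=\frac{\delta_w+(\tau-\tau_w)+\big(m-(\tau-\tau_w)(J)\big)\delta_0}{1+m}
$$
is a probability law on $I$. Writing $\Phi(v)=\Phi(0)+vS(v)$, we find
$$
(1+m)\int\Phi\,d\nu_w=(1+m)\Phi(0)+\int vS(v)\,d\tau(v)+wS(0),
$$
which is affine in $w$.

Finally, put $D=\sum_{w\in\mathcal W}w^2$. Then $\int v\,d\tau\le D/a$ and $m\le2D/a^2$, so
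$$
\int|v-w|\,d\nu_w\le2\int v\,d\tau+mw\le\frac{4D}a.
$$
It suffices to take $a\ge4D/\gamma$ and $V=4a$. ∎

**Proof of Proposition 4.3.** Let $\mathcal W$ be the set of values of $G/\mu,G_0/\mu,\dots,G_k/\mu$. Apply Proposition 4.2 with $L=\lceil\ln N\rceil$ and accuracy $\alpha^2$, where $\alpha<1/4$ will be chosen small in terms of $\gamma$ and $k$.

Let $\Gamma$ be any of the laws $G,G_0,\dots,G_k$, and let $\zeta_b$ be the label of bin $b$. Given the labels, draw independent weights $W_b\sim\nu_{w_b}$, where $w_b=(\Gamma/\mu)(\zeta_b)$. Let $f^\Gamma$ equal $W_b/\overline W$ on bin $b$, where $\overline W$ is the average weight. If $\overline W=0$, set $f^\Gamma=1$.

*Proof of (a).* By Markov's inequality and the law of large numbers, for large $N$ we have
$$
\frac1N\sum_b|W_b-w_b|\le\alpha,\qquad\Big|\frac1N\sum_bw_b-1\Big|\le\alpha
$$
with probability at least $1-2\alpha$. On this event, $|\overline W-1|\le2\alpha$ and $\|f^\Gamma-(\Gamma/\mu)\circ\zeta\|_1\le3\alpha$. A union bound, together with the law of large numbers for the labels, gives (a).

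*Proof of (b).* We use the Poisson comparison of [15]. Choose $c=c(\alpha)$ such that, for every $n\ge1$, a Poisson variable of mean $cn/2$ is at least $n$ with probability at least $1-\alpha$.

Given the weights, put an independent Poisson number $K_b$ of uniform points in bin $b$, with mean $cnW_b/N$. Order all the points at random. There are at least $n$ points with probability at least $1-3\alpha$. Conditionally on this event and on the labels and weights, the first $n$ points form a sample from $f^\Gamma$.

The passage from counts to points does not depend on $\Gamma$. Up to an error $6\alpha$, it is therefore enough to compare the laws of the independent pairs $(\varphi_j(\zeta_b),K_b)$, $b\le N$.

For each value $\sigma$ of $\varphi_j$ and each $0\le m\le L$, Proposition 4.2 gives
$$
\mathbb E\big[W_b^m\,;\,\varphi_j(\zeta_b)=\sigma\big]=a_m\,\mu(\varphi_j=\sigma)+a'_m\,\Gamma(\varphi_j=\sigma),
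$$
where $a_m$ and $a_m'$ do not depend on $\Gamma$. These moments are therefore the same for $\Gamma=G$ and $\Gamma=G_j$.

The Poisson means are at most $\Lambda=cnVL^2/N$. Expand $e^{-v}v^i/i!=\sum_l(-1)^lv^{i+l}/(i!\,l!)$. All terms with $i+l\le L$ cancel in the comparison, so the two laws of one pair are at total variation distance at most
$$
\sum_{m>L}\frac{(2\Lambda)^m}{m!}\le\sum_{m>L}\Big(\frac{2e\Lambda}m\Big)^m .
$$
For large $A$, the condition $N\ge An\ln(n+1)$ implies $N/L\ge An/(4+4\ln A)$. We can thus choose $A$ so that $\Lambda\le L/(2e^3)$. The last sum is then at most $e^{-2L}\le N^{-2}$.

Summing over the bins bounds the distance in (b) by $6\alpha+1/N$. This is at most $\gamma$ for small $\alpha$ and large $A$. ∎

### 6.3 Proofs Related to Section 3

**Proof of Theorem 3.1.** Take $s$ so small that Proposition 4.1 applies and every $(\delta/2)$-copy of $\mathsf T^s$ is a $\delta$-copy of $\mathsf T$. Let $\gamma>0$ be small. Constants in $O(\gamma)$ below depend only on $\mathsf T$ and $s$.

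*Step 1: the chain.* A test sees the values of two candidates, and not only their ratio. We make this extra information negligible by averaging over scales, as in the Hunt-Stein theorem.

Take an integer $H\ge k/\gamma$, and let $\mathsf U$ be the uniform law of $\lambda\in\{1,\dots,H\}$. For a label $z=(y,e,\lambda)$, define
$$
x_j(z)=\theta^\lambda B_j(e),\qquad \mu(z)\propto(q+\varepsilon p)(y,e)\,\theta^{-\lambda},
$$
where $\theta=(1+s)/(1-s)$ and $\varepsilon>0$. Let $Z$ be the support of $\mu$, and put
$$
G=p\otimes\mathsf U,\qquad Q_j=q_j\otimes\mathsf U,\qquad c_j=\sum_zx_j(z)\mu(z).
$$
The measure $x_j\mu$ equals $(q_j+\varepsilon B_jp)\otimes\mathsf U$ times a constant that does not depend on $j$. Choose $\varepsilon$ so small that, for $0\le j\le k$,
$$
\|x_j\mu/c_j-Q_j\|_1\le\gamma,\qquad|\ln(c_j/c_0)|\le\gamma. \tag{6}
$$

*Step 2: a truth for each link.* For $1\le j\le k$, let $\varphi_j=(x_{j-1},x_j)$. This is a function of $(\lambda+n_{j-1},e_j)$, where $n_{j-1}$ counts the plus signs among $e_1,\dots,e_{j-1}$.

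Under both $G$ and $Q_{j-1}$, the sign $e_j$ is fair. Also, given $(y,e)$, the law of $\lambda+n_{j-1}$ is within $k/H\le\gamma$ of $\mathsf U$ in total variation. The two laws of $\varphi_j$ are therefore at $L^1$ distance at most $4\gamma$.

Define $G_j$ by drawing $\varphi_j$ from its law under $G$, and then drawing $z$ from $Q_{j-1}(\cdot\mid\varphi_j)$. Where this conditional law is undefined, use $G(\cdot\mid\varphi_j)$. Then $\varphi_j$ has the same law under $G_j$ and $G$, and
$$
\|G_j-Q_{j-1}\|_1\le4\gamma. \tag{7}
$$

*Step 3: a truth for the endpoints.* Let
$$
\varphi_0=(x_0,x_k),\qquad G_0=\frac{g^s(y)}{g_0^s(y)}\,Q_0.
$$
By property 2 of Proposition 4.1, $\varphi_0$ is a function of $(y,\lambda)$ on $Z$. This pair has law $g^s\otimes\mathsf U$ under both $G_0$ and $G$.

*Step 4: histograms.* Apply Proposition 4.3, and define the candidates
$$
F_j=\frac{x_j\circ\zeta}{\int x_j\circ\zeta},\qquad 0\le j\le k.
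$$
Let $E$ be the event in part (a) of that proposition. On $E$, we have $\int x_j\circ\zeta=c_j(1+O(\gamma))$. We also have $\|(\Gamma/\mu)\circ\zeta\|_1\le(1+\gamma)\|\Gamma\|_1$ for every signed measure $\Gamma$ on $Z$. Together with (6) and (7), this gives
$$
\|f^{G_j}-F_{j-1}\|_1=O(\gamma),\qquad \frac{F_j}{F_{j-1}}=(1\pm s)(1+O(\gamma))\quad\text{on each bin}.
$$
In the same way,
$$
\|F_0-(Q_0/\mu)\circ\zeta\|_1=O(\gamma),\qquad \frac{F_k}{F_0}=\Big(\frac{g_1^s}{g_0^s}\circ\mathsf y\Big)(1+O(\gamma)),
$$
where $\mathsf y$ is the first coordinate of $\zeta$. By the definition of $G_0$, the triple $(f^{G_0},F_0,F_k)$ is thus an $O(\gamma)$-copy of $\mathsf T^s$.

For small $\gamma$, two things therefore hold on $E$. Each triple $(f^{G_j},F_{j-1},F_j)$ with $j\ge1$ is admissible in the definition of $\beta=\beta_{n,N}(s,\eta)$. And $(f^{G_0},F_0,F_k)$ belongs to $\mathcal C_N(\mathsf T,\delta)$.

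*Step 5: transitivity.* Let $\mathbb P^\Gamma$ be the joint law of all the variables when the sample is drawn from $f^\Gamma$. Step 4 gives
$$
\mathbb P^{G_j}(F_{j-1}\not\succ F_j)\le\beta+\gamma.
$$
This event depends only on $\varphi_j\circ\zeta$, the sample and the independent randomization. By Proposition 4.3(b), its probability under $\mathbb P^G$ is at most $\beta+2\gamma$.

All $k$ comparisons are now made on the same sample. Transitivity and a union bound give
$$
\mathbb P^G(F_0\not\succ F_k)\le k\beta+2k\gamma.
$$
Proposition 4.3(b) with $j=0$ transfers this bound to $\mathbb P^{G_0}$, at a cost of $\gamma$. Conditioning on $E$ costs at most another $\gamma$.

Let $\pi$ be the law of $(f^{G_0},F_0,F_k)$ given $E$. Taking $(2k+2)\gamma\le\eta$ proves (1). ∎

**Proof of Corollary 3.2.** For (a), fix a small $s$ in (1), let $n\to\infty$, and then let $\eta\downarrow0$. For (b), note that $\beta_{n,N}(s,\eta)\le\beta_{n,N}(s,0)+n\eta$, and take $\eta=\gamma/(1+nk)$ with $k=\lceil2\Delta/s^2\rceil$. ∎

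**Proof of Theorem 3.3.** Write $\kappa=\kappa_d(R)$.

*The likelihood attains $\kappa$.* Assume $\kappa<\infty$ and fix $\varepsilon>0$. Suppose that $R^{-1}\le f'/f\le R$ and
$$
d(f_*,f')>\kappa\,d(f_*,f)+\varepsilon.
$$
By Lemma 6.1(b), there are $c>0$ and $t\in(0,1)$, depending only on $\varepsilon$, $d$ and $R$, such that $\|f-f'\|_1\ge c$ and the density $f^t=(1-t)f_*+tf'$ satisfies $d(f^t,f')>\kappa\,d(f^t,f)$.

The definition of $\kappa$ then forces $\int f^t\ln(f/f')\ge0$. By Pinsker's inequality,
$$
\int f_*\ln\frac f{f'}\ \ge\ t\,\mathcal K(f',f)\ \ge\ \frac{tc^2}2.
$$
Since $|\ln(f/f')|\le\ln R$, Hoeffding's inequality shows that the likelihood prefers $f$ with probability tending to one, uniformly in $N$ and in the triple. Letting $\varepsilon$ tend to zero slowly gives (2).

*No smaller constant is attainable above the threshold.* Suppose that $N_n/(n\ln n)\to\infty$ and that transitive families satisfy (2) with $C<\kappa$.

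These families are consistent. Indeed, take $s$ so small that $[1-2s,1+2s]\subset[R^{-1},R]$, and take $\eta\le s/4$. The triples defining $\beta_{n,N}(s,\eta)$ satisfy $\|f_*-f'\|_1\ge s/4$. By Lemma 6.1(b), $d(f_*,f')$ is bounded away from zero, while $d(f_*,f)\to0$ as $\eta\to0$. So (2) applies to them for small $\eta$ and large $n$.

Choose a problem $\mathsf T$ with $\Delta(\mathsf T)>0$, $R^{-1}\le g_1/g_0\le R$ and $d(g,g_0)>C\,d(g,g_1)$. After mixing $g_0$ and $g_1$ with a little of the uniform law, the ratio bounds are strict.

By Lemma 6.1(c), for small $\delta$ and large $n$, property (2) applies to every $\delta$-copy with $f=f_1$ and $f'=f_0$. Hence $\mathbb P_{f_*}(f_0\succ f_1)\le\varepsilon_n$ on all these copies. This contradicts Corollary 3.2(a).

*The constant one is attainable below the threshold.* We use the following result of Valiant and Valiant [13]; see also [9].

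> For every $\gamma>0$ there is a constant $c_\gamma$ such that, for all $m\ge2$, the $L^1$ distance between two laws on $m$ points can be estimated to within $\gamma$, with probability at least $1-\gamma$, from $\lceil c_\gamma m/\ln m\rceil$ independent draws from each law.

Identify histograms with their vectors of bin probabilities. For $t\in[0,1]$, consider the following two laws on $N+2$ points:
$$
\big((1-t)f_*,\ t,\ 0\big)\qquad\text{and}\qquad\big(tf,\ 0,\ 1-t\big).
$$
Their distance is $1+\|(1-t)f_*-tf\|_1$. Draws from both can be simulated from the sample and the candidate $f$.

If $N_n=o(n\ln n)$, then $(N_n+2)/\ln(N_n+2)=o(n)$. By Lemma 6.1(a), there is therefore a statistic $\mathrm{crit}_n(f)$ such that $\mathrm{crit}_n(f)-d(f_*,f)\to0$ in probability, uniformly in $f_*$ and $f$. Declare $f\succ f'$ when $\mathrm{crit}_n(f)<\mathrm{crit}_n(f')$. This family is transitive and satisfies (2) with $C=1$. ∎

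**Proof of Theorem 3.4.** The function $\ell$ has negative mean under $g$ and takes a positive value. The minimum defining $I=I(\mathsf T)$ is therefore attained at some $t_*\in(0,\infty)$.

Let $g_{(t)}\propto ge^{t\ell}$. Under this law, the mean of $\ell$ is zero for $t=t_*$ and positive for $t>t_*$. Moreover, $\mathcal K(g_{(t_*)},g)=I$.

Fix $\delta,\gamma>0$, and choose $t>t_*$ with $\mathcal K(g_{(t)},g)<I+\gamma$. The problem $(g_{(t)},g_1,g_0)$ has positive $\Delta$. By Corollary 3.2(a), for any $\delta'>0$ and all large $n$, it has a $\delta'$-copy $(\tilde f,f_1,f_0)$ with
$$
\mathbb P_{\tilde f}(f_1\succ f_0)\ge\tfrac34.
$$
Let $\mathsf y$ be the map of this copy, and define the density $f_*\propto\tilde f\,e^{-t\,\ell\circ\mathsf y}$.

As $\delta'\to0$, the law of $\mathsf y$ tends to $g_{(t)}$ under $\tilde f$ and to $g_0$ under $f_0$, and $\|f_*-f_0\cdot(g/g_0)\circ\mathsf y\|_1\to0$. These limits are uniform in $n$. For small $\delta'$, we thus have $(f_*,f_0,f_1)\in\mathcal C_{N_n}(\mathsf T,\delta)$ and $\mathcal K(\tilde f,f_*)\le I+\gamma$.

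The function $\ln(\tilde f/f_*)$ is bounded on the support of $\tilde f$, uniformly in $n$. By Hoeffding's inequality, for large $n$ the event
$$
\sum_{i\le n}\ln\frac{\tilde f}{f_*}(\xi_i)\le n(I+2\gamma)
$$
has probability at least $3/4$ under $\tilde f$. A change of measure gives
$$
\mathbb P_{f_*}(f_0\not\succ f_1)\ \ge\ \mathbb P_{f_*}(f_1\succ f_0)\ \ge\ \tfrac12e^{-n(I+2\gamma)}.
$$
Since $\gamma$ is arbitrary, the lower bound follows.

For the likelihood family, Markov's inequality bounds the error probability by $\big(\int f_*(f_1/f_0)^{t_*}\big)^n$. The integral tends to $e^{-I}$ as $\delta\to0$, uniformly over $\delta$-copies. This proves equality. ∎

### 6.4 Proof Related to Section 5

**Proof of Proposition 5.1.**

*Total variation.* Fix $c>0$, small in terms of $R$, and let $g=(t,t,\frac12-t,\frac12-t)$. Multiplying coordinatewise, put
$$
g_1=g\cdot(1+c,\ 1-c,\ 1,\ 1),\qquad g_0=g\cdot(1,\ 1,\ 1+c\sqrt t,\ 1-c\sqrt t).
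$$
As $t\to0$, we have $\mathcal K(g,g_1)\ge c^2t$ and $\mathcal K(g,g_0)\sim c^2t/2$, so $\Delta>0$. But
$$
\frac{\|g-g_0\|_1}{\|g-g_1\|_1}=\frac{1-2t}{2\sqrt t}\to\infty.
$$

*Hellinger distance, lower bound.* On three points, with the last coordinate fixed by normalization, take
$$
g=(t,\ ct,\ \cdot\,),\qquad g_0=(t,\ Rct,\ \cdot\,),\qquad g_1=(t/R,\ ct,\ \cdot\,).
$$
As $t\to0$,
$$
\frac\Delta t\to\Big(\ln R-1+\frac1R\Big)-c\,(R-1-\ln R),\qquad \frac{h^2(g,g_0)}{h^2(g,g_1)}\to cR.
$$
The choice $c=(\ln R-1+1/R)/R$ makes the first limit positive. Hence $\kappa_{h^2}(R)\ge\ln R-1$.

*Hellinger distance, upper bound.* Put $u=\sqrt{g/g_1}$, $v=\sqrt{g_0/g_1}$ and $w=u\wedge\sqrt R$. Note that $v\le\sqrt R$. At a fixed point of $Y$, consider
$$
\chi(x)=2u^2\ln x-x^2+1.
$$
We have $\chi''\le-2$ and $\chi'(w)(v-w)\le0$. Therefore $\chi(v)\le\chi(w)-(v-w)^2$.

Next we check that $\chi(w)\le(3+\ln R)(u-1)^2$. If $u\le1$, then $w=u$, and $\ln u\le u-1$ gives $\chi(w)\le(2u+1)(u-1)^2$. If $u>1$, then $1\le w\le u$, and expanding $u^2$ around $1$ gives
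$$
\chi(w)\le(u-1)^2\ln R+4(u-1)(w-1)-(w-1)^2\le(3+\ln R)(u-1)^2.
$$

Now $\sum_yg_1\,\chi(v)=\Delta>0$. In the norm of $L^2(g_1)$, the two bounds above give
$$
\|v-w\|\le\sqrt{3+\ln R}\ \|u-1\|.
$$
Since $|u-w|\le|u-1|$, it follows that $\|u-v\|\le(1+\sqrt{3+\ln R})\,\|u-1\|$. This is the claim, because $\|u-v\|^2=2h^2(g,g_0)$ and $\|u-1\|^2=2h^2(g,g_1)$. ∎
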